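# The Limits of Multi-Round Querying for Cooperative Probabilistic Commitments

Claude

*Autonomous unpublished manuscript*

## Abstract

Two cooperating agents can settle on a probabilistic commitment by having the provider offer $k$ options and the recipient select one. For a single such query, Zhang, Durfee, and Singh (2021) proved that offering only the provider's *breakpoints* loses nothing, and that a greedy query is a constant-factor approximation. We determine how much of this survives over several rounds, with noiseless responses and an explicit finite prior. We measure a strategy by its gain in expected joint value over not querying. With $r\ge2$ rounds, the best strategy that offers only breakpoints obtains, in the worst case, exactly a fraction $r(k-1)/k^r$ of the optimal gain. One greedy query, spread over the rounds, comes within a constant factor of this fraction. Under the randomized Gap Exponential Time Hypothesis, no polynomial-time provider can guarantee more, whatever commitments it offers, up to a constant that depends only on the exponent of its running time. Such a provider needs $\Omega(k^{r-1})$ rounds to guarantee half the gain of $r$ optimal rounds. Assuming only $\mathrm P\ne\mathrm{NP}$, deterministic polynomial-time providers cannot guarantee a fraction $k^{1-r+\varepsilon}$ when $r\ge2$ and $\varepsilon>0$ are fixed and $k$ grows.

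## 1 Introduction

A probabilistic commitment lets one agent, the *provider*, promise another, the *recipient*, that a precondition will hold by a stated time with at least a stated probability (Xuan and Lesser 1999; Witwicki and Durfee 2007). Cooperative agents want the promise that maximizes their summed reward. Since the provider is uncertain about the recipient's model, they must communicate to find it.

Zhang, Durfee, and Singh (2021), hereafter ZDS, give an efficient method for one exchange. The provider lists $k$ commitments along with its own value for each, and the recipient picks the one that is jointly best. Two facts make the method work. First, an optimal list can be drawn from the provider's breakpoints, the corners of its value function. Second, the value of a list is submodular, so the list can be built greedily. ZDS also experiment with a second round, and they close by asking how the prospect of later rounds should affect the current query.

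In $r$ rounds the recipient can give $k^r$ different response sequences, so a well-planned dialogue can end in any of $k^r$ commitments. A provider that merely keeps the current winner and adds $k-1$ challengers per round examines only $r(k-1)+1$. We call this simple strategy a *tournament*.

Our contribution is to show that, in the worst case, neither breakpoint strategies nor (under standard complexity assumptions) efficient algorithms can substantially improve on the tournament. We allow the provider $R$ rounds, compare it with the optimal $r$-round strategy, and write

$$\rho=\frac{R(k-1)}{k^r}.$$

Table 1 summarizes the results. The lower bounds hold for horizon two and a single binary precondition.

| Provider | Fraction of the optimal $r$-round gain that it can guarantee | Conditions |
|---|---|---|
| Best breakpoint strategy | exactly $\rho$ (Theorem 1) | $R(k-1)\le k^r-2$ |
| Greedy tournament | at least $1-e^{-\rho}$ (Theorem 2) | none |
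| Any algorithm with running-time exponent $d$ | at most $C_d\,\rho$ (Theorem 3) | randomized Gap-ETH; any fixed $k,r,R$ |
| Any deterministic polynomial-time algorithm | not $k^{1-r+\varepsilon}$ (Theorem 4) | $\mathrm P\ne\mathrm{NP}$; $r\ge2$, $R$, $\varepsilon$ fixed; $k$ growing |

*Table 1: Guarantees for $R$ rounds of size-$k$ queries. The constant $C_d$ does not depend on $k$, $r$, or $R$.*

## 2 Related Work

The analysis of ZDS builds on Viappiani and Boutilier (2010), who show that with noiseless responses an optimal set to recommend is also an optimal single query. Theorem 1 shows how far this coincidence can fail over several rounds, since the breakpoints contain an optimal recommendation for every posterior.

Particular myopic policies are known to need almost linearly many tests where logarithmically many suffice (Golovin, Krause, and Ray 2010). Paul Tosta, Arnold, and Brero (2026) give a similar separation for iterative auctions. Our example for Theorem 1 uses the same contrast between eliminating hypotheses one by one and splitting them evenly. It yields an exact ratio, and it applies to all breakpoint strategies, including those that plan ahead optimally.

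Krause and Guestrin (2009) prove that optimizing value of information is hard when the prior is given succinctly by a graphical model. Our priors are listed explicitly. For explicit priors, the expected cost of testing until the right decision is known admits logarithmic approximations (Golovin, Krause, and Ray 2010), and a logarithmic factor is unavoidable (Chakaravarthy et al. 2007). Koch, Strassle, and Tan (2024) prove superconstant inapproximability for the related problem of learning small decision trees. We instead fix the number of rounds and maximize value. We know of no earlier lower bound for choice queries that matches the greedy guarantee at every round budget.

Our reductions borrow two constructions. Placing random bits on the edges of a hard biclique instance is due to Manurangsi (2023), who used it for the VC and Littlestone dimensions. We add subsampling, noise on the non-edges, and a stopping argument, which together make the bound linear in the number of offers. The graph product and staircase bound behind Theorem 4 follow the treatment of semi-induced matchings by Chalermsook, Laekhanukit, and Nanongkai (2013).

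## 3 Commitments and Querying Strategies

We use the model of ZDS. Each agent has a finite Markov decision process (MDP) with horizon $H$. The agents share a binary feature $u$, which starts at $u^-$ and which the provider can permanently switch to $u^+$. The recipient's MDP is a *candidate* $\theta$, drawn from a known prior $\mu$ on a finite set. Every candidate satisfies Assumption 1 of ZDS: from any local state, its optimal value with $u$ fixed at $u^+$ is at least its optimal value with $u$ fixed at $u^-$.

**Commitment values.** A commitment $c=(T,p)$, with $T\in\{1,\dots,H\}$, is *feasible* if some provider policy has $u=u^+$ at time $T$ with probability at least $p$. The provider's value $v^{\rm p}(c)$ is its largest expected reward among these policies. The recipient's value $v^{\rm r}_\theta(c)$ is its optimal expected reward when $u$ switches at time $T$ with probability $p$, and otherwise never switches. Define

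$$U_\theta(c)=v^{\rm p}(c)+v^{\rm r}_\theta(c),\qquad EU^*=\max_{c\text{ feasible}}\mathbb E_\mu[U_\theta(c)].$$

**Breakpoints.** For each $T$, the function $v^{\rm p}(T,\cdot)$ is concave and piecewise linear. The set $\mathcal C$ of breakpoints consists of the commitments $(T,p)$ where $p$ is an endpoint of the feasible interval or a point at which the slope changes. We use Lemma 1 of ZDS: under any distribution on the candidates, some member of $\mathcal C$ maximizes the expected joint value.

**Strategies.** Throughout, $k\ge2$ and $r,R\ge1$ are integers. In each of its $R$ rounds, a *$(k,R)$-strategy* offers a list of at most $k$ feasible commitments, which may depend on earlier responses. The recipient selects the first offer that maximizes $U_\theta$. Afterwards the provider adopts any feasible commitment.

The *value* of a strategy is the expected joint value of the adopted commitment, and its *gain* is its value minus $EU^*$. Let $\mathrm{OPT}(k,R)$ be the largest gain of a $(k,R)$-strategy. Let $\mathrm{OPT}_{\mathcal C}(k,R)$ be the largest gain when every offer must lie in $\mathcal C$.

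**Algorithms.** An instance $I$ lists the MDP tables, the prior, and $\mathcal C$, so finding the breakpoints costs nothing. A provider algorithm reads $I$, conducts the rounds, and adopts a commitment. Its running time covers the whole interaction.

## 4 The Cost of Restricting to Breakpoints

### 4.1 Commitments Between Breakpoints

Between consecutive breakpoints the joint value is convex, so an interior commitment never needs to be adopted. However, the depth to which the joint value dips there can depend on the recipient in an arbitrary way. Lemma 1 makes this precise. All proofs appear in the appendix.

A *table* has $M$ items, each designated a *target* or a *probe*. It has an entry $a_\theta(i)\in\{-1,0,1\}$ for each candidate $\theta$ and item $i$. Entries of probes must be nonpositive.

**Lemma 1.** Every table is realized by an efficiently constructible instance with $H=2$, in which each MDP has $O(M)$ states and actions and numbers of $O(\log M)$ bits, such that:

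1. Each item $i$ has a feasible commitment $c_i$ with $U_\theta(c_i)=a_\theta(i)$ for all $\theta$. Also, $U_\theta(1,0)=0$ for all $\theta$.
2. Each feasible commitment $c$ is *tied* to an item $i$, meaning that $U_\theta(c)=\lambda a_\theta(i)-\kappa$ for all $\theta$. Here $i$, $\lambda\in[0,1]$, and $\kappa\ge0$ depend only on $c$.
3. Each breakpoint either equals $c_i$ for a target $i$, or has a nonpositive joint value that does not depend on $\theta$.

We identify item $i$ with $c_i$. Part 2 lets our lower bounds cover the whole continuum of commitments that a provider might offer.

### 4.2 The Exact Worst Case

**Theorem 1.** Over all instances with $\mathrm{OPT}(k,r)>0$,

$$\min\frac{\mathrm{OPT}_{\mathcal C}(k,R)}{\mathrm{OPT}(k,r)}=\begin{cases}\rho&\text{if }R(k-1)\le k^r-2,\\ 1&\text{otherwise.}\end{cases}$$

For $R=r=1$ the ratio is 1, in agreement with Theorem 5 of ZDS. For every $R=r\ge2$ it is $r(k-1)/k^r$. For instance, with four rounds of five offers, breakpoints can retain as little as $16/625$ of the gain.

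Table 2 shows the smallest example. Two comparisons between probes identify the candidate, for a gain of 1. Two comparisons between breakpoints leave at least two candidates unseparated, for a gain of at most $1/2$.

| Candidate | Targets $11,12,21,22$ | Round 1 probes | Round 2 probes |
|---|---|---|---|
| 11 | $1,-1,-1,-1$ | $0,-1$ | $0,-1$ |
| 12 | $-1,1,-1,-1$ | $0,-1$ | $-1,0$ |
| 21 | $-1,-1,1,-1$ | $-1,0$ | $0,-1$ |
| 22 | $-1,-1,-1,1$ | $-1,0$ | $-1,0$ |

*Table 2: Joint values in the worst case for $k=r=R=2$. The prior is uniform.*

## 5 Efficient Multi-Round Queries

Let $F(\mathcal Q)=\mathbb E_\mu[\max_{c\in\mathcal Q}U_\theta(c)]$, which ZDS call the expected utility of selection. The *greedy tournament* first builds their greedy query of size $R(k-1)+1$, by repeatedly adding the breakpoint that maximizes $F$. It offers $k$ members of this query in the first round. In each later round it offers the previous winner and $k-1$ new members, and it adopts the final winner. Its running time is polynomial in $|I|$, with an exponent independent of $k$ and $R$. The argument of Nemhauser, Wolsey, and Fisher (1978) gives its guarantee.

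**Theorem 2.** On every instance, the greedy tournament with $R$ rounds has gain at least $(1-e^{-\rho})\,\mathrm{OPT}(k,r)$.

Theorem 1 suggests improving on this by searching for informative probes. Our main result is that no efficient search improves the guarantee by more than a constant factor.

**Assumption 1 (randomized Gap-ETH).** There are constants $\Delta,\eta,\delta>0$ for which the following task has no bounded-error randomized $O(2^{\delta\nu})$-time algorithm. Given a 3-CNF formula on $\nu$ variables, each occurring in at most $\Delta$ clauses, distinguish the case that it is satisfiable from the case that every assignment violates more than an $\eta$ fraction of its clauses.

**Theorem 3.** Assume randomized Gap-ETH. For every $d\ge1$ there is a constant $C_d$ such that, for all $k$, $r$, and $R$, no randomized provider algorithm that runs in time $O(|I|^d)$ and uses $R$ rounds of size $k$ has expected gain at least

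$$C_d\,\rho\cdot\mathrm{OPT}(k,r)$$

on every instance. The constant in the running time may depend arbitrarily on $k$, $r$, and $R$. The statement holds even if the recipient tells the algorithm its exact value for every offer.

Consequently, guaranteeing half of $\mathrm{OPT}(k,r)$ in time $O(|I|^d)$ takes more than $k^r/(2C_d(k-1))$ rounds. The greedy tournament does so in $\lceil k^r/(k-1)\rceil$ rounds. For pairwise queries, an efficient provider thus needs $\Theta(2^r)$ rounds to compete with $r$ well-chosen ones.

In the proof, targets and probes are the two sides of a bipartite graph. A probe reports one bit about the recipient's target if the two are adjacent, and reports noise otherwise. A large biclique therefore allows $r$ rounds to distinguish $k^r$ targets. If there is no biclique of a certain constant size, we arrange that any $kR$ probes say much about only $O(kR)$ targets. The provider could have examined about that many directly.

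**Hardness under $\mathrm P\ne\mathrm{NP}$.** For a fixed number of rounds, the weaker assumption already determines the exponent of $k$.

**Theorem 4.** Fix $r\ge2$, $R\ge1$, and $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time provider algorithm, given $I$ and $k$ in unary and using $R$ rounds of size $k$, guarantees gain at least $k^{1-r+\varepsilon}\,\mathrm{OPT}(k,r)$ for all sufficiently large $k$. This holds even for uniform priors on at most $k^{r+\varepsilon}$ candidates.

Theorem 2 guarantees a fraction $\Omega(k^{1-r})$. In particular, the optimal gain of one round can be approximated within a constant factor, while that of two rounds is NP-hard to approximate within $k^{1-\varepsilon}$.

## 6 Discussion

Neither the optimality of breakpoints nor a constant-factor guarantee independent of $k$ extends from one round to two, the latter unless $\mathrm P=\mathrm{NP}$. Under Gap-ETH, the greedy query of ZDS, run as a tournament, nevertheless has the best worst-case guarantee of any efficient provider, up to a constant.

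Our bounds are multiplicative and worst-case. The constructions use rewards of both signs, and their joint values are small differences between large individual values, so they do not imply large losses relative to the reward range. The constant $C_d$ is large. Theorem 3 also fixes $k$, $r$, and $R$ while the number of candidates grows, which is why it is consistent with approximation factors logarithmic in that number. It remains open which natural classes of recipient MDPs allow informative probes to be found efficiently.

# Appendix

## A Proofs

If a strategy is undefined on a history that no candidate produces, we extend it there arbitrarily.

### A.1 Proof of Lemma 1

**The value functions.** Rescale probabilities by $x=2Mp$. Let $\phi_\theta:[0,2M]\to\mathbb R$ equal $0$ at even integers, equal $a_\theta(i)$ at $2i-1$, and be linear between consecutive integers. Define

$$J=\{1,\dots,2M-1\}\setminus\{2i-1: i\text{ is a probe}\},$$

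$$g(x)=x+2\sum_{j\in J}\max(x-j,0),\qquad h_\theta=g+\phi_\theta.$$

The function $g$ is nonnegative, increasing, and convex, and its slope changes exactly on $J$.

All slopes of $\phi_\theta$ lie in $[-1,1]$. Hence the first slope of $h_\theta$ is nonnegative, and its slope does not decrease at any point of $J$. At $2i-1$, for a probe $i$, its slope changes by $-2a_\theta(i)\ge0$. So $h_\theta$ is convex and nondecreasing, with $h_\theta(0)=0$. Listing its linear pieces gives

$$h_\theta(2Mp)=\max_{1\le j\le 2M}(\alpha_{\theta j}+\beta_{\theta j}\,p),$$

where $\beta_{\theta j}\ge0$ and all coefficients are integers of magnitude $O(M^2)$.

**The provider.** At time 0 it chooses $j\in\{0,\dots,2M\}$ and receives $-g(j)$. The feature is then $u^+$ at time 1 with probability $j/(2M)$. Later actions have no effect and no reward.

For either $T$, a policy respects $(T,p)$ exactly when $\mathbb E[j]\ge x$. Its cost is then $\mathbb E[g(j)]\ge g(\mathbb E[j])\ge g(x)$, with equality for a mixture of $\lfloor x\rfloor$ and $\lceil x\rceil$. Thus every commitment is feasible, and $v^{\rm p}(T,p)=-g(x)$.

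**The recipient.** At time 0 it chooses a piece $j$, receives $\alpha_{\theta j}$, and stores $j$ in its local state. At time 1 it receives $\beta_{\theta j}$ if $u=u^+$, and $0$ otherwise. Since $\beta_{\theta j}\ge0$, Assumption 1 of ZDS holds. We have $v^{\rm r}_\theta(1,p)=h_\theta(x)$ and $v^{\rm r}_\theta(2,p)=\max_j\alpha_{\theta j}=0$.

**The three properties.** Adding the values gives

$$U_\theta(1,p)=\phi_\theta(x),\qquad U_\theta(2,p)=-g(x).$$

Part 1 holds with $c_i=(1,(2i-1)/(2M))$. For part 2 with $T=1$ and $x\in[2i-2,2i]$, take $\lambda=1-|x-(2i-1)|$ and $\kappa=0$. With $T=2$, take any item, $\lambda=0$, and $\kappa=g(x)$. Part 3 holds because the breakpoints have $x\in J\cup\{0,2M\}$. ∎

### A.2 Proofs of Theorems 1 and 2

Write $\ell=R(k-1)$. An optimal $(k,r)$-strategy adopts at most $k^r$ different commitments. By Lemma 1 of ZDS, applied to each final posterior, we may assume they form a set $\mathcal Q^*\subseteq\mathcal C$. Then

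$$F(\mathcal Q^*)-EU^*\ge\mathrm{OPT}(k,r).$$

Let $c_0$ be the first greedy choice. By the same lemma, $F(\{c_0\})=EU^*$. Define

$$f(\mathcal Q)=F(\mathcal Q\cup\{c_0\})-EU^*.$$

As an expectation of maxima, $f$ is monotone and submodular. It satisfies $f(\emptyset)=0$ and $f(\mathcal Q^*)\ge\mathrm{OPT}(k,r)$.

A tournament on a set $\mathcal Q$ of at most $\ell+1$ commitments ends with a maximizer of $U_\theta$ over $\mathcal Q$. Its value is therefore $F(\mathcal Q)$.

**Proof of the greedy guarantee.** By submodularity and monotonicity, for any $\mathcal Q$, adding some member of $\mathcal Q^*$ raises $f(\mathcal Q)$ by at least $(f(\mathcal Q^*)-f(\mathcal Q))/k^r$. After the $\ell$ greedy additions that follow $c_0$, we therefore have

$$f(\mathcal Q)\ge\bigl(1-(1-k^{-r})^{\ell}\bigr)f(\mathcal Q^*)\ge(1-e^{-\rho})\,\mathrm{OPT}(k,r).$$

If $\mathcal C$ is exhausted earlier, the query contains $\mathcal Q^*$ and the bound still holds. This proves Theorem 2.

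**Proof of the breakpoint guarantee.** If $\ell\ge k^r-1$, a tournament on $\mathcal Q^*$ has gain at least $\mathrm{OPT}(k,r)$.

Otherwise, assign each candidate to one of its best members of $\mathcal Q^*$. Give $c\in\mathcal Q^*$ the weight

$$\sum_{\theta\text{ assigned to }c}\mu(\theta)\max\bigl(U_\theta(c)-U_\theta(c_0),0\bigr).$$

There are at most $k^r$ weights, and they sum to $f(\mathcal Q^*)$. The $\ell$ heaviest members (all of them, if there are fewer) have total weight at least $\rho f(\mathcal Q^*)$. A tournament on these members and $c_0$ gains at least that much.

**Proof of tightness.** Take the uniform prior on $[k]^r$, where $[k]=\{1,\dots,k\}$. Each candidate owns a target, whose entry is $1$ for its owner and $-1$ for everyone else. For $j\in[r]$ and $b\in[k]$, probe $(j,b)$ has entry $0$ if $\theta_j=b$, and $-1$ otherwise. Apply Lemma 1.

By part 2, for every feasible $c$ and every set $S$ of at least two candidates,

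$$\sum_{\theta\in S}U_\theta(c)\le0.\tag{1}$$

Together with $U_\theta(1,0)=0$, this gives $EU^*=0$. Offering the probes $(j,1),\dots,(j,k)$ in round $j$ reveals $\theta_j$, so after $r$ rounds the provider can adopt the recipient's target. No joint value exceeds 1, so $\mathrm{OPT}(k,r)=1$ and $\mathrm{OPT}_{\mathcal C}(k,R)\le1$. This settles the case $\ell\ge k^r-1$.

Now let $\ell\le k^r-2$, and fix a $(k,R)$-strategy that offers only breakpoints. Run it against a fictitious recipient whose joint value is $-1$ at every target, and is the common value from part 3 at every other breakpoint.

Consider one query on the resulting path. A candidate whose target is not offered responds as the fictitious recipient does. So does a candidate whose target is the fictitious recipient's selection. A candidate that responds differently must therefore own one of the other offers, and there are at most $k-1$ of these.

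Hence at most $\ell$ candidates ever leave the path, and each obtains joint value at most 1. The remaining candidates, at least two, all end with the same commitment. By (1), their total is at most 0. The gain is thus at most $\ell/k^r=\rho$. ∎

### A.3 Proof of Theorem 3

We use Theorem 5.13 of Chalermsook et al. (2020), as restated in Theorem 23 of the arXiv version of Manurangsi (2023). For the formulas in Assumption 1, there is a constant $\gamma_0>0$ with the following property. For every sufficiently large $s$, a randomized reduction produces, in time $n^{O(1)}$, a bipartite graph of size $n=2^{\Theta(\nu/\sqrt s)}$. With probability at least $2/3$, a satisfiable formula yields a graph containing a biclique with at least $n^{\gamma_0/\sqrt s}$ vertices on each side, and a far-from-satisfiable formula yields a graph with no $K_{s,s}$. Taking $s$ large and padding with isolated vertices gives the following consequence.

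**Fact.** Under randomized Gap-ETH, for every $D$ there are an integer $s\ge2$ and a constant $\gamma>0$ such that no bounded-error randomized $O(n^D)$-time algorithm distinguishes the following two cases for a bipartite graph $(V,W,E)$ with $|V|=|W|=n$:

- YES: the graph contains a biclique with at least $n^\gamma$ vertices on each side.
- NO: the graph contains no $K_{s,s}$.

The procedure below takes time $O(n^D)$ for a $D$ that depends only on $d$. Take $s$ and $\gamma$ from the Fact for this $D$, and set

$$K=2^{s+1}(4/\gamma+2),\qquad C_d=8K.$$

Only now fix $k$, $r$, and $R$, and let $m=kR$. All asymptotics refer to $n\to\infty$.

**The construction.** Let $\pi$ be the power of two in $(n^{-\gamma/2}/2,\,n^{-\gamma/2}]$. Make the following choices independently.

1. Keep each $v\in V$ with probability $\pi$. Call the kept vertices *labels*, and let $L$ be their set. If $L$ is empty, answer NO.
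2. Give each edge $vw$ a uniform bit $b_{vw}$.
3. Draw uniform strings $z^1,\dots,z^n\in\{0,1\}^W$.

The prior is uniform on the candidates $(v,t)\in L\times[n]$. Each label is a target, with entry $1$ for the candidates carrying that label and $0$ for all others. Each $w\in W$ is a probe with entry $x_w(v,t)-1$, where

$$x_w(v,t)=\begin{cases}b_{vw}&\text{if }vw\in E,\\ z^t_w&\text{otherwise.}\end{cases}$$

Apply Lemma 1. The instance has size $O(n^6)$, and parts 1 and 2 give $EU^*=1/|L|$.

**Proof of completeness.** In the YES case, fix $kr$ distinct vertices $w_{j,i}$, for $j\in[r]$ and $i\in[k]$, on the $W$ side of the biclique. For $y\in[k]^r$, say that a vertex $v$ on its $V$ side *encodes* $y$ if $v\in L$ and the bit on the edge $vw_{j,i}$ is 1 exactly when $i=y_j$.

Each such vertex encodes a given $y$ with probability $\pi2^{-kr}$, independently of the others. The probability that some $y$ is not encoded is at most

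$$k^r(1-\pi2^{-kr})^{n^\gamma}=o(1).$$

Otherwise, choose a label $v_y$ encoding each $y$. These labels are distinct.

In round $j$, offer $w_{j,1},\dots,w_{j,k}$. After responses $y$, adopt target $v_y$. Every candidate with label $v_y$ responds with $y$ and obtains 1, and every other candidate obtains 0. Thus, with probability $1-o(1)$,

$$\mathrm{OPT}(k,r)\ge\frac{k^r-1}{|L|}\ge\frac{k^r}{2|L|}.\tag{2}$$

**Two properties of the NO case.** With probability $1-o(1)$, the following hold for all $A\subseteq W$ with $|A|\le m$.

- (P1) Each bit pattern on $A$ appears in at most a fraction $2^{1-|A|}$ of the strings $z^t$.
- (P2) At most $4m/\gamma$ labels have $s$ or more neighbors in $A$.

For (P1), Hoeffding's inequality bounds the failure probability for one set and one pattern by $\exp(-2n4^{-m})$. There are at most $(2n+1)^m$ such pairs.

For (P2), each $s$-subset of $A$ has at most $s-1$ common neighbors. So at most $\Lambda=(s-1)\binom ms$ vertices of $V$ have $s$ or more neighbors in $A$, and $\Lambda$ does not depend on $n$. The probability that more than $4m/\gamma$ of them are kept is at most

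$$2^\Lambda\pi^{4m/\gamma}\le2^\Lambda n^{-2m}.$$

A union bound over the at most $(n+1)^m$ sets $A$ proves (P2).

**Proof of soundness.** Assume (P1) and (P2). We show that every deterministic $(k,R)$-strategy, even one that is told the value of each offer, satisfies

$$\text{value}\le Km/|L|.\tag{3}$$

By part 2 of Lemma 1, the value of an offer is determined by one table entry. The strategy can therefore be simulated by a binary decision tree that reads at most $m$ entries and then *names* the item tied to the adopted commitment. Say that a candidate *succeeds* if the named item is its label. A successful candidate obtains at most 1, and any other obtains at most 0. Write $P_v$ for probability over a uniform candidate with label $v$. It suffices to prove

$$\sum_{v\in L}P_v(\text{success})\le Km.$$

We first remove the reads of targets. Answer each of them by 0, and skip repeated reads of a probe. The result is a binary tree $\tau$ of depth at most $m$ that reads only probes. For each leaf $y$ of $\tau$, let $L_y$ be the set of targets read or named along the corresponding path of the original tree, so that $|L_y|\le m+1$.

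For a candidate with label $v$, the original and modified runs agree until target $v$ is first read. If it is never read, they agree to the end. Hence a successful candidate with label $v$ reaches a leaf $y$ of $\tau$ with $v\in L_y$.

For a node $y$ of $\tau$, let $A_y$ be the set of probes read on the way to $y$. A walk from the root driven by fair coins visits $y$ with probability $\omega(y)=2^{-|A_y|}$. Let $\Gamma(v)$ be the neighborhood of $v$. To reach $y$, a candidate $(v,t)$ needs $z^t$ to have a prescribed pattern on $A_y\setminus\Gamma(v)$. By (P1),

$$P_v(\text{reach }y)\le2^{1-|A_y\setminus\Gamma(v)|}=2^{1+|A_y\cap\Gamma(v)|}\,\omega(y).\tag{4}$$

We stop following a label before the factor in (4) becomes large. Say that $v$ is *charged at* $y$ if either

- $y$ is the first node on its path with $|A_y\cap\Gamma(v)|=s$, or
- $y$ is a leaf, $v\in L_y$, and $|A_y\cap\Gamma(v)|<s$.

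Every successful candidate visits a node at which its label is charged. At that node, the factor in (4) is at most $2^{s+1}$. Therefore

$$\sum_{v\in L}P_v(\text{success})\le2^{s+1}\sum_y\omega(y)\,\bigl|\{v:v\text{ is charged at }y\}\bigr|.$$

The sum on the right is the expected number of charges along the fair-coin walk. On any root-to-leaf path, each label is charged at most once. By (P2), applied at the leaf, there are at most $4m/\gamma$ charges of the first kind. There are at most $m+1$ of the second kind. The right side is thus at most $2^{s+1}(4m/\gamma+m+1)\le Km$, which proves (3).

**Distinguishing the cases.** Suppose an algorithm has the guarantee excluded by the theorem. Fixing its coins gives a deterministic strategy. We compute that strategy's value exactly by running it against each of the at most $n^2$ candidates.

Let $Z$ be $|L|$ times this value. In the NO case, (P1) and (P2) imply $Z\le Km$ for every choice of coins. In the YES case, value is at least gain and $\rho\ge m/(2k^r)$. So whenever (2) holds,

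$$\mathbb E[Z]\ge8K\cdot\frac{m}{2k^r}\cdot\frac{k^r}{2}=2Km.$$

The decision tree names at most $2^m$ targets, so $Z\le2^m$ always. It follows that $\Pr(Z>Km)\ge2^{-m}$.

Try $3\cdot2^m$ independent choices of coins, and answer YES if any gives $Z>Km$. The error probability is at most $e^{-3}+o(1)$. The procedure makes $O(n^2)$ runs of length $O(n^{6d})$ and evaluates offers by the formulas of A.1. Its running time is therefore $O(n^D)$ with $D$ depending only on $d$. This contradicts the Fact. ∎

### A.4 Proof of Theorem 4

For every $\delta\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex graphs with an independent set of size at least $n^{1-\delta}$ from those whose independent sets all have size at most $n^\delta$ (Håstad 1999; Zuckerman 2007). Fix an integer $t\ge3$ with $(t-1)\varepsilon>\max(r,R)$, and take $\delta=1/t$.

**The construction.** Given a graph $(V,E)$, set $k=n^{t-1}$ and $X=V^t$. For $x,y\in X$, let $B(x,y)=1$ if $x=y$ or if $x$ and $y$ are adjacent in some coordinate. Otherwise let $B(x,y)=0$.

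The prior is uniform on the candidates $\theta=(x^1,\dots,x^r)\in X^r$. Their number is $N=n^{tr}\le k^{r+\varepsilon}$. Each candidate owns a target, with entry $1$ for its owner and $0$ for everyone else. For $j\in[r]$ and $y\in X$, probe $(j,y)$ has entry $B(x^j,y)-1$. Lemma 1 gives an instance of polynomial size with $EU^*=1/N$.

**Proof of completeness.** Let $S$ be an independent set of size at least $n^{1-1/t}$, and choose $Y\subseteq S^t$ with $|Y|=k$. On $Y\times Y$, the matrix $B$ is the identity. Offering the probes $\{(j,y):y\in Y\}$ in round $j$ makes each candidate in $Y^r$ select its own $j$th component. Adopting the corresponding target gives

$$\mathrm{OPT}(k,r)\ge\frac{k^r-1}{N}\ge\frac{k^r}{2N}.$$

**Bounding staircases.** Now suppose that all independent sets have size at most $n^{1/t}$. A *staircase* is a sequence of pairs $(x_q,y_q)\in X^2$ with $B(x_q,y_q)=1$ for all $q$, and $B(x_q,y_p)=0$ whenever $p<q$. We claim that its length is at most $(t+1)n$.

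The pairs with $x_q=y_q$ give distinct tuples, no two of which are adjacent in any coordinate. Their projection on each coordinate is thus an independent set, so there are at most $(n^{1/t})^t=n$ of them.

For every other pair, record a coordinate $i$ in which $x_q$ and $y_q$ are adjacent, together with the $i$th vertex of $y_q$. If $p<q$ had the same record, then $B(x_q,y_p)=1$, a contradiction. So there are at most $tn$ such pairs, which proves the claim.

**Proof of soundness.** The *shadow* of a candidate has the same probe entries as the candidate, and entry $0$ at every target. Its joint values are given by the formula in part 2 of Lemma 1. We claim that, to any one query, the shadows give at most

$$w=r(t+1)n+1$$

different responses.

An offer tied to a probe takes a *high* value when the relevant entry of $B$ is 1, and a *low* value, no larger, when it is 0. An offer tied to a target has the same value for all shadows, which we call low. Compare offers by value, breaking ties by position.

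If a shadow selects an offer at its low value, that offer also wins when all offers take their low values. At most one offer has this property.

Every other selected offer is tied to a probe and is selected at its high value. Fix $j$, and list those tied to probes of the form $(j,y)$ in order of their high values, best first. Let $(j,y_q)$ be the probe of the $q$th offer, and let $x_q$ be the $j$th component of a shadow that selects it. Then $B(x_q,y_q)=1$. For $p<q$ we have $B(x_q,y_p)=0$, because that shadow would otherwise prefer the $p$th offer. These pairs form a staircase. Summing the staircase bound over $j$ proves the claim.

Under any $(k,R)$-strategy, the shadows therefore follow at most $w^R$ paths. On each path, at most $kR+1$ targets are tied to an offered or adopted commitment. If a candidate's target is not among those on its shadow's path, the candidate follows the same path and obtains at most 0. All other candidates obtain at most 1. Every strategy thus has value at most

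$$\frac{(kR+1)\,w^R}{N}=\frac{O(k\,n^R)}{N}.$$

**Distinguishing the cases.** When the graph has a large independent set, an algorithm with the stated guarantee has value at least

$$k^{1-r+\varepsilon}\cdot\frac{k^r}{2N}=\frac{k\,n^{(t-1)\varepsilon}}{2N}.$$

Since $(t-1)\varepsilon>R$, this exceeds the soundness bound for all large $n$. Running the algorithm against each of the $N$ candidates computes its value in polynomial time, and so distinguishes the two cases. Hence $\mathrm P=\mathrm{NP}$. ∎
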